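# A SHORT CONVERGENCE PROOF FOR THE NON-WHITENED ONE-UNIT FASTICA ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper concerns one-unit linear Independent Component Analysis (ICA) on data that have not been whitened. Shen, Diepold and Hüper showed that FastICA converges locally quadratically in this setting, using a theorem on scalar shifted fixed point maps. We give a direct proof. Its only computation is that a scalar function of one angle has a double zero, because each source has mean zero and variance one. The proof also gives a sharper conclusion: each error coordinate is squared separately. An independent short argument proves the convergence rate of their conjugate gradient (CG) algorithm, which they stated without proof. Two examples examine the sharpness of the FastICA result.

***Index Terms*—** Independent component analysis (ICA), non-whitening, FastICA, quadratic convergence, conjugate gradient (CG) algorithm.

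## 1. INTRODUCTION

Linear ICA seeks to recover independent signals from unknown linear mixtures of them. When a single signal is wanted, the usual method is FastICA [1, 2]. It is normally applied to whitened data, but a version for non-whitened data was already given in [2]. The main theorem of Shen, Diepold and Hüper [3, Theorem 1] states that this version converges locally quadratically to each correct demixing direction.

Several proofs are known in the whitened case. Hyvärinen [2] expands the nonlinearity about a solution in all source coordinates at once and collects the surviving terms. Shen, Kleinsteuber and Hüper [4] use principal fiber bundles and scalar shifts. The most economical rigorous argument we know is that of Wei [5, Section 3]. It characterizes the fixed points, computes the Jacobian matrix of the normalized update, shows that it vanishes at a solution, and treats sign flips separately. In the non-whitened case, the proof in [3] splits the update into a base map and a shift, differentiates the base map, and invokes a general theorem on such shifts.

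All these proofs expand about the solution. Here we expand the $j$-th coordinate of the update about the equator on which the $j$-th source is absent from the estimated signal. On that equator the source and the estimate are independent, so the expectations factor at once. No Jacobian matrix, fixed point lemma or shift theorem is needed.

The ingredients have earlier origins. Source coordinates and their ratios were used for the kurtosis in [1]. The earlier proofs rest on the same two moment conditions as ours. The expansion in [2] already has the square of the $j$-th coordinate as its leading term, although its remainder involves the other coordinates too. Removing one summand from an independent sum is a standard device of Stein's method [6].

Section 2 fixes the model and the assumptions. Section 3.1 proves the main theorem. Section 3.2, which is independent of it, proves the CG result announced in [3, Theorem 2]. Section 4 gives the examples.

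## 2. PRELIMINARIES

The observations are $w=As$, where $A\in\mathbb R^{m\times m}$ is invertible and $m\ge2$. The sources $s_1,\dots,s_m$ are independent, with
$$
\mathbb E[s_j]=0,\qquad \mathbb E[s_j^2]=1. \tag{1}
$$
The covariance matrix of $w$ is $C=AA^\top$, and an estimated signal $x^\top w$ has standard deviation $\varphi(x):=\|A^\top x\|$. The correct demixing vectors on the unit sphere $S^{m-1}$ form the set
$$
\Theta:=\{\pm A^{-\top}e_i/\|A^{-\top}e_i\| : i=1,\dots,m\}.
$$

For a nonlinearity $G$, the non-whitened FastICA map and the cost function of [3] are
$$
\Phi(x):=C^{-1}\,\mathbb E\Big[G'\Big(\frac{x^\top w}{\varphi(x)}\Big)w\Big]-\mathbb E\Big[G''\Big(\frac{x^\top w}{\varphi(x)}\Big)\Big]\frac{x}{\varphi(x)}, \tag{2}
$$
$$
f:S^{m-1}\to\mathbb R,\qquad f(x):=\mathbb E\Big[G\Big(\frac{x^\top w}{\varphi(x)}\Big)\Big]. \tag{3}
$$

**Assumption 1** *The function $G$ is smooth and even, and $\alpha_i:=\mathbb E[G''(s_i)]-\mathbb E[s_iG'(s_i)]\neq0$ for every $i$.*

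As is done tacitly in [3], we take the expectations in (2) and (3) to be smooth near $\Theta$ and differentiable under $\mathbb E$. This holds, for instance, if the derivatives of $G$ grow polynomially and the sources have all moments. Section 3.1 uses only that the two expectations in (2) are $C^2$, and that the first can be differentiated once under $\mathbb E$. Without some such convention the theorem is false (Example 2).

Since $G$ is even, $\Phi(\lambda x)=\operatorname{sign}(\lambda)\Phi(x)$ for $\lambda\ne0$. The algorithm is the induced iteration $[x]\mapsto[\Phi(x)]$ on the projective space $\mathbb{RP}^{m-1}$.

An iteration is *locally quadratically convergent* to a point if, in a smooth chart $t$ centered there, one step $t\mapsto t^+$ is defined and satisfies $\|t^+\|\le c\|t\|^2$ for all small $t$. This property does not depend on the chart. It implies that every sufficiently small error is at least halved at each step.

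## 3. LOCAL CONVERGENCE OF THE NON-WHITENED ONE-UNIT ALGORITHMS

Fix $x^*\in\Theta$ extracting the $i$-th source, and put
$$
z:=A^\top x/\varphi(x)\in S^{m-1},\qquad\text{so that}\qquad x^\top w/\varphi(x)=z^\top s.
$$
By evenness, we may assume that $x^*$ corresponds to $z=e_i$.

### 3.1. The Non-Whitened FastICA Algorithm

Multiplying (2) by $A^\top$ and using $A^\top C^{-1}A=I_m$ gives
$$
A^\top\Phi(x)=F(z):=\mathbb E[G'(z^\top s)\,s]-\mathbb E[G''(z^\top s)]\,z. \tag{4}
$$
The ratios $t_j:=z_j/z_i$, $j\ne i$, form a chart of $\mathbb{RP}^{m-1}$ centered at $[x^*]$. In this chart, one step of the algorithm is $t_j^+=F_j(z)/F_i(z)$.

Let $z$ be near $e_i$, fix $j\neq i$, and write
$$
z=p\cos\theta+e_j\sin\theta,\qquad \|p\|=1,\quad p_j=0,\quad |\theta|<\pi/2 .
$$
Then $u:=p^\top s$ is independent of $s_j$. With $p$ held fixed, the numerator $F_j(z)$ is
$$
h(\theta)=\mathbb E[s_j\,G'(u\cos\theta+s_j\sin\theta)]-\sin\theta\;\mathbb E[G''(u\cos\theta+s_j\sin\theta)].
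$$
By independence and (1),
$$
h(0)=\mathbb E[s_j]\,\mathbb E[G'(u)]=0,\qquad h'(0)=\big(\mathbb E[s_j^2]-1\big)\,\mathbb E[G''(u)]=0. \tag{5}
$$

Since $F$ is $C^2$ near $e_i$, there is a uniform bound $|h''|\le M$ for $(p,\theta)$ near $(e_i,0)$. Also $|\theta|\le|\tan\theta|=|p_it_j|\le|t_j|$. Taylor's theorem therefore gives $|F_j(z)|\le Mt_j^2/2$.

For the denominator, $F_i(e_i)=-\alpha_i\ne0$, so $|F_i(z)|\ge|\alpha_i|/2$ near $e_i$. Dividing, we obtain
$$
|t_j^+|\le c\,t_j^2\quad\text{for all }j\ne i,\qquad c:=M/|\alpha_i|. \tag{6}
$$
Hence $\|t^+\|\le c\|t\|^2$, and the main theorem is proved. ∎

**Theorem 1** *For every $x^*\in\Theta$, the non-whitened FastICA iteration on $\mathbb{RP}^{m-1}$ is locally quadratically convergent to $[x^*]$. Moreover, near $[x^*]$ it satisfies the coordinatewise bound (6).*

**Remark 1** Suppose that $|G'''|\le L$, as holds for $\log\cosh y$ and $-e^{-y^2/2}$, and that the sources have finite third moments. Then the same cancellation gives an explicit bound without differentiating any expectation. Put $y=z^\top s$ and $v=y-z_js_j$. Since $v$ is independent of $s_j$, (1) gives
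$$
F_j(z)=\mathbb E\big[s_j\big(G'(y)-G'(v)-z_js_jG''(v)\big)\big]-z_j\,\mathbb E\big[G''(y)-G''(v)\big].
$$
Thus $|F_j(z)|\le L\big(1+\tfrac12\mathbb E|s_j|^3\big)z_j^2$ on the whole sphere. As $|z_j|\le|t_j|$ and $F_i$ is continuous by dominated convergence, (6) follows again.

### 3.2. The Conjugate Gradient Algorithm

Let $n:=m-1$. The CG method of [3] combines a one-dimensional Newton step with the direction update of Kleinsteuber and Hüper [7]. Write $g_k:=\nabla f(x_k)$ for the Riemannian gradient.

**Algorithm 1** *One cycle of the CG method*

**Step 1:** Given $x_0\in S^{m-1}$, set $d_0=-g_0$.

**Step 2:** For $k=0,\dots,n-1$, compute
$$
x_{k+1}=\exp_{x_k}(\lambda_kd_k),\qquad \lambda_k=-\frac{g_k^\top d_k}{d_k^\top \operatorname{Hess}f(x_k)\,d_k},
$$
$$
d_{k+1}=-g_{k+1}-\frac{g_{k+1}^\top(g_{k+1}-\tau g_k)}{g_k^\top d_k}\,\tau d_k, \tag{7}
$$
where $\tau$ is parallel transport along the great circle arc just traversed. If $g_k^\top d_k=0$, so that (7) is undefined, end the cycle instead with $x_n:=x_k$.

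**Step 3:** Restart from $x_n$.

We compare one cycle with linear CG, an idea due to Cohen [8]. Related rate results are those of Lenard [9] for inexact line searches and Smith [10] for manifolds. The argument below uses only the classical theory of linear CG.

*The Hessian.* Let $p\perp e_i$ be a unit vector. Then $u=p^\top s$ has mean zero and variance one, and is independent of $s_i$. At $\theta=0$, the first two derivatives of $\mathbb E[G(s_i\cos\theta+u\sin\theta)]$ are therefore
$$
\mathbb E[uG'(s_i)]=0,\qquad \mathbb E[u^2G''(s_i)-s_iG'(s_i)]=\alpha_i .
$$
Since $x\mapsto z$ is a diffeomorphism of the sphere, $x^*$ is a critical point of $f$ with definite Hessian $H$. Replacing $f$ by $-f$ does not change the points $x_k$, so we assume that $H$ is positive definite. Near $x^*$, the norm $\|\nabla f(x)\|$ is then bounded above and below by positive multiples of $\operatorname{dist}(x,x^*)$.

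*One step.* Let $\varepsilon:=\operatorname{dist}(x_0,x^*)>0$ be small. All implied constants below are independent of $x_0$. The Hessian is uniformly positive definite near $x^*$, so whatever the direction $d_k$,
$$
\|\lambda_kd_k\|=O(\|g_k\|),\qquad\text{and hence}\qquad \|g_{k+1}\|=O(\|g_k\|). \tag{8}
$$
By induction, the broken geodesic through $x^*,x_0,\dots,x_n$ has length $O(\varepsilon)$. Identify the tangent spaces along it with $T_{x^*}S^{m-1}$ by parallel transport. Then $\tau$ is the identity, and the Hessian is $H+O(\varepsilon)$ along the whole path.

Define $T(g,d):=(g^+,d^+)$ by
$$
g^+=g-\frac{g^\top d}{d^\top Hd}\,Hd,\qquad d^+=-g^+-\frac{(g^+)^\top(g^+-g)}{g^\top d}\,d. \tag{9}
$$
Integrating the Hessian along the $k$-th arc shows that
$$
g_{k+1}=g_k^++O(\varepsilon\|g_k\|). \tag{10}
$$

*The linear model.* Linear CG for $H$ starts from $(\hat g_0,\hat d_0)=(g_0,-g_0)$, updates $\hat g_k$ as in (9), and sets
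$$
\hat d_{k+1}=-\hat g_{k+1}+\frac{\|\hat g_{k+1}\|^2}{\|\hat g_k\|^2}\,\hat d_k .
$$
By [11], it terminates with $\hat g_\ell=0$ for some $\ell\le n$. Its gradients are mutually orthogonal, its directions are mutually $H$-orthogonal, and $\hat g_k^\top\hat d_k=-\|\hat g_k\|^2$.

It follows that $\hat v_k:=(\hat g_k,\hat d_k)$ satisfies $\hat v_{k+1}=T(\hat v_k)$ for $k<\ell$. Pythagoras' theorem in the $H$-inner product gives $\hat d_k^\top H\hat d_k\le\hat g_k^\top H\hat g_k$. So for $k<\ell$, the pair $\hat v_k/\|\hat g_k\|$ lies in the compact set
$$
\mathcal K:=\{(g,d):\ \|g\|=1,\ \ g^\top d=-1,\ \ d^\top Hd\le g^\top Hg\}.
$$
Choose $\delta\in(0,1)$ so that the denominators in (9) do not vanish on the closed $\delta$-neighborhood $\mathcal K_\delta$. Since $T$ is homogeneous of degree one, its derivative is uniformly bounded on all positive multiples of $\mathcal K_\delta$.

*Comparison.* Put $v_k:=(g_k,d_k)$ and $\Delta_k:=\|v_k-\hat v_k\|$, so that $\Delta_0=0$. Suppose that $\Delta_k<\delta\|\hat g_k\|$. Then the segment from $\hat v_k$ to $v_k$ lies in $\|\hat g_k\|\mathcal K_\delta$. In particular, the cycle does not end at index $k$, and
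$$
T(v_k)-T(\hat v_k)=O(\Delta_k),\qquad \frac{\|d_k\|}{|g_k^\top d_k|}=O\Big(\frac1{\|g_k\|}\Big).
$$
The vectors $d_{k+1}$ and $d_k^+$ are given by the same formula, evaluated at $g_{k+1}$ and $g_k^+$ respectively. Both arguments are $O(\|g_k\|)$, so (10) and the second bound give $d_{k+1}=d_k^++O(\varepsilon\|g_k\|)$. Thus $v_{k+1}=T(v_k)+O(\varepsilon^2)$, and
$$
\Delta_{k+1}=O(\Delta_k+\varepsilon^2). \tag{11}
$$

Now let $k$ be the first index with $\Delta_k\ge\delta\|\hat g_k\|$. It exists and is at most $\ell\le n$, because $\hat g_\ell=0$. Applying (11) at the earlier indices gives $\Delta_k=O(\varepsilon^2)$, so
$$
\|g_k\|\le\|\hat g_k\|+\Delta_k\le(1+\delta^{-1})\Delta_k=O(\varepsilon^2).
$$
By (8), the remaining steps preserve this order. Therefore $\operatorname{dist}(x_n,x^*)=O(\varepsilon^2)$, which proves the following. ∎

**Theorem 2** *For every $x^*\in\Theta$, the cycle map $x_0\mapsto x_{m-1}$ of Algorithm 1 is locally quadratically convergent to $x^*$. That is, the method converges locally $(m-1)$-step quadratically.*

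**Remark 2** The same proof applies to the Polak–Ribière update, in which the denominator of (7) is $-\|g_k\|^2$.

## 4. ANALYTICAL EXAMPLES

Both examples have $m=2$ and $i=1$, with $A$ arbitrary.

**Example 1** The exponent two in Theorem 1 cannot be improved. Let $G(y)=y^6$, and let each source take the values $2$ and $-1/2$ with probabilities $1/5$ and $4/5$. Then $\mathbb E[s_j^3]=3/2$ and $\alpha_j=165/8$. Differentiating $h$ once more gives
$$
h''(0)=\mathbb E[s_2^3]\,\mathbb E[G'''(s_1)]=270 .
$$
Hence $t_2^+=-\tfrac{72}{11}t_2^2+O(|t_2|^3)$.

**Example 2** Assumption 1 alone, without a regularity convention, does not imply quadratic convergence. Let $G=-\cos$, and let $s_1=\pm1$ with equal probability. For each integer $k\ge1$, let $s_2$ take each of the values $\pm2\pi k$ with probability $bk^{-7/2}$. Choose $b$ so that the variance is one, and put the remaining mass at $0$. Then $\alpha_1=\cos1-\sin1\ne0$ and $\alpha_2=1$.

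For small $z_2>0$, symmetry and $\mathbb E[\cos(z_2s_2)]=1+O(z_2^2)$ give
$$
F_2(z)=-\cos(z_1)\;\mathbb E\big[s_2\big(z_2s_2-\sin(z_2s_2)\big)\big]+O(z_2^3).
$$
The integrand is nonnegative, and it is at least $|s_2|$ when $|s_2|\ge2/z_2$. The expectation is therefore at least a positive multiple of $z_2^{3/2}$. Since $F_1(z)\to-\alpha_1$ as $z\to e_1$, the ratio $|t_2^+|/t_2^2$ tends to infinity.
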